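# The Exact Sample Threshold for Determining Structures of Ising Models

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how many samples determine the graph of an Ising model on $p$ variables with degrees at most $d$, edge parameters at least $\lambda$ in magnitude, and total weight at most $B$ at each vertex, external field included. We give an explicit constant $c^*(\lambda,B)$, independent of $d$, such that the minimax error tends to $0$ with $(1+\epsilon)c^*\log p$ samples and to $1$ with $(1-\epsilon)c^*\log p$ samples. This holds at every temperature and edge strength for models without frustrated triangles, which include all ferromagnets and all triangle-free models. For arbitrary signs it holds outside a compact set of pairs $(\lambda,B)$. Without external fields, the same constant is asymptotically exact for large $d$ and $B$.

## I. INTRODUCTION

The graph of a Markov random field records which variables interact directly, and *graphical selection* asks for this graph given independent samples. For Ising models with bounded degrees and weights, the number of samples required grows like $\log p$ [3], [12]. Our subject is the constant in front of the logarithm.

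Santhanam and Wainwright [12, Theorem 1] give, for models without external fields, the sufficient condition
$$n>\frac{(3e^{2B}+1)^2}{\sinh^4(\lambda/2)}\Big(2\log p+\log\frac1\delta\Big),$$
along with a much smaller necessary sample size; see also [13]. Efficient algorithms for all temperatures came later [2], [9], [11], [17], [19]. Their guarantees have the form $e^{O(B)}\lambda^{-4}\log p$ in [9], [19], and $\mathrm{poly}(d)\,e^{6\beta d}\lambda^{-2}\log p$ in [17], where $\beta$ is the largest edge parameter. Further necessary conditions appear in [14], [15]. None of these works identifies the constant, and [11] records even its rate of exponential growth as unknown.

We determine the constant for fixed $\lambda$ and $B$, and prove a strong converse. The edges need not be weak, so the answer is governed by large deviations and not by a normal approximation. It turns out that a graph with cycles and long-range correlations is no harder to learn than a matching. The obstacle is that the other neighbors of a vertex are unknown when one of its edges is tested, and searching for them costs a multiple of $\log p$. An entropy inequality shows that the additional wrong edges always pay for this search.

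Several ingredients are borrowed. Accepting a model whose divergence from the empirical law is small goes back to Hoeffding [8]. Neighborhoods are selected by penalized conditional likelihood in [1], [5]. Our distance from independence is, up to normalization, the Rényi dependence measure of [10], [16]. The prior in our converse is the monomer–dimer law, used for planted matchings in [18].

Section II fixes the model classes and Section III states the results. Section IV analyzes the constant, and Section V develops the tools for the two directions. Section VI identifies the edge that is hardest to detect and bounds the information carried by several edges. Sections VII and VIII complete the proofs.

## II. PROBLEM STATEMENT

A model $\theta$ with graph $G=(V,E)$, $|V|=p$, is the law on $\{-1,+1\}^V$ given by
$$\mathbb P_\theta(x)\propto\exp\Big\{\sum_{vw\in E}\theta_{vw}x_vx_w+\sum_{v\in V}\theta_vx_v\Big\}.$$
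The class $\mathcal F_{d,p}$ consists of the models with degrees at most $d$ that satisfy
$$|\theta_{vw}|\ge\lambda\quad(vw\in E),\qquad |\theta_v|+\sum_w|\theta_{vw}|\le B\quad(v\in V).\tag{1}$$
We assume $B\ge2\lambda>0$ throughout, since for $B<2\lambda$ no vertex can have two neighbors. A triangle is *frustrated* if the product of its edge parameters is negative. We use two subclasses:

- $\mathcal U_{d,p}$, the models with no frustrated triangle;
- $\mathcal G_{d,p}$, the models with all $\theta_v=0$, which is the class of [12].

A decoder maps $n$ i.i.d. samples to a graph. Its *error on a class* is the supremum, over the class, of the probability that this graph is not $G$. A spin has *field* $h$ if its law is proportional to $e^{hx}$. Logarithms are natural.

**Example 1.** Let $P_{a,J}(x,y)\propto e^{Jxy+a(x+y)}$, and put $P_*=P_{B-\lambda,\lambda}$ and $\mu=e^{-4B}$. On the configurations $(++,+-,-+,--)$,
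$$P_*\propto(1,\sqrt\mu,\sqrt\mu,\mu e^{4\lambda}),\qquad P_{B,0}\propto(1,\sqrt\mu,\sqrt\mu,\mu).$$
Both laws obey (1), but only the first has an edge. Their weights differ only where both spins oppose their fields. $\square$

## III. RESULTS

For a law $P$ of a pair of variables, define
$$C_t(P)=-\log\max_R\sum P^tR^{1-t},$$
where $R$ ranges over the laws making the two variables independent. Our constant is
$$c^*=c^*(\lambda,B)=\min_{1/2\le t<1}\frac{2-t}{C_t(P_*)}.\tag{2}$$
Section IV shows that, with $\psi(a,J)=\log(e^J\cosh2a+e^{-J})$,
$$C_t(P_*)=\min_g\big\{t\psi(B-\lambda,\lambda)+(1-t)\psi(g,0)-\psi\big(t(B-\lambda)+(1-t)g,\,t\lambda\big)\big\}.$$

The first theorem gives sufficient sample sizes.

**Theorem 1.** *For each $d\ge1$ there are constants $K$ and $c_0$, depending only on $d$, with the following property. Let $0<\delta\le1$ and*
$$L=\log p+K\log(n+1)+\log(1/\delta).$$

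*(a) If $n>c^*L$, some decoder has error at most $\delta$ on $\mathcal U_{d,p}$. It runs in time $O_d(np^{2d+1})$ and uses neither $\lambda$ nor $B$.*

*(b) If $n>c^*L$ and $c^*\ge c_0$, some decoder has error at most $\delta$ on $\mathcal F_{d,p}$.*

*(c) If $n>\frac{d+2}3c^*L$, some decoder has error at most $\delta$ on $\mathcal F_{d,p}$.*

The second shows that $c^*$ cannot be lowered.

**Theorem 2.** *Fix $d\ge1$, $\lambda$, $B$ and $0<\epsilon<1$. Let $p\to\infty$ with $n\le(1-\epsilon)c^*\log p$.*

*(a) The error of every decoder on $\mathcal U_{d,p}$, and hence on $\mathcal F_{d,p}$, tends to $1$.*

*(b) If $d\ge d_1(\lambda,\epsilon)$ and $B\ge B_1(\lambda,\epsilon)$, the same holds on the ferromagnets in $\mathcal G_{d,p}$.*

Thus $c^*\log p$ is a sharp threshold for $\mathcal U_{d,p}$ at all parameter values, and for $\mathcal F_{d,p}$ whenever $c^*\ge c_0$. By Lemma 2 below, the pairs $(\lambda,B)$ with $c^*<c_0$ lie in a compact subset of $\{B\ge2\lambda>0\}$. That lemma also gives
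$$c^*\sim\frac{2(1+\sqrt2)^2\cosh^4B}{\lambda^2}\qquad(\lambda\to0,\ B\text{ bounded}),\tag{3}$$
$$c^*\sim e^{4B}\min_{1/2\le t<1}\frac{2-t}{\varphi_t},\quad\varphi_t=1-t+te^{4\lambda}-e^{4t\lambda}\qquad(B\to\infty,\ \lambda\text{ fixed}).\tag{4}$$
In particular, (4) is the leading constant for the class of [12] in the limit $B\to\infty$ followed by $d\to\infty$.

The results have three limitations. With frustrated triangles and $c^*<c_0$, we locate the threshold only within a factor $(d+2)/3$. For $\mathcal G_{d,p}$ we do not find the exact constant at fixed $d$ and $B$. Finally, $K$ is exponential in $d^2$, so Theorem 1 is intended for bounded degrees.

## IV. PRELIMINARIES

Throughout, $\frac12\le t<1$, $s=1/t$ and $\alpha=1/c^*$.

### A. Properties of the distance measure

Let $P$ be a positive law of $(x,z)$, with $x$ binary and $z$ in a finite set. By Jensen's inequality,
$$tD(Q\|P)+(1-t)D(Q\|R)\ge-\log\sum P^tR^{1-t},$$
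with equality when $Q\propto P^tR^{1-t}$. Minimizing over $Q$ and $R$ gives, as in [10],
$$C_t(P)=\min_Q\{tD(Q\|P)+(1-t)I_Q(x;z)\}.\tag{5}$$

Let $\sigma_1\ge\sigma_2$ be the singular values of the matrix $(\sqrt{P(x,z)})$. Since $\sigma_1^2+\sigma_2^2=1$,
$$2C_{1/2}(P)=-\log\sigma_1^2\ge\sigma_2^2\ge\Gamma(P):=\sigma_1^2\sigma_2^2.\tag{6}$$
By the Cauchy–Binet formula, $\Gamma$ is the sum of the squared $2\times2$ minors. If $x$ has field $h(z)$ given $z$, this reads
$$\Gamma(P)=\sum_{\{z,z'\}}P(z)P(z')\frac{\sinh^2\frac{h(z)-h(z')}2}{\cosh h(z)\cosh h(z')}.\tag{7}$$
For two spins with $P\propto e^{Jxy+ax+by}$ and $J>0$,
$$\sqrt{\Gamma(P)}=\frac{\sinh J}{e^J\cosh(a+b)+e^{-J}\cosh(a-b)}.\tag{8}$$

Next we find the optimizers for a symmetric law $P_{a,J}$. Put $\xi(c)=\operatorname{artanh}(\tanh(tJ)\tanh c)$. Under $Q=P_{c,tJ}$ each spin has field $g=c+\xi(c)$, and the correlation coefficient of the spins is
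$$\rho=\xi'(c)=\frac{\sinh2tJ}{\cosh2c+\cosh2tJ}.$$
As $|\rho|<1$, $s\le2$ and $\xi$ is bounded, the equation
$$a=c-(s-1)\xi(c)\tag{9}$$
has a unique solution $c$. It has the sign of $a$ and is continuous in $t\in[\frac12,1]$. For this solution, $g=a+s\xi(c)$ and $c=ta+(1-t)g$.

Hence $Q\propto P_{a,J}^tR^{1-t}$, where $R=P_{g,0}$ is the product of the marginals of $Q$. This is the stationarity condition for maximizing $\sum P_{a,J}^t(R_1\otimes R_2)^{1-t}$. That function is concave in $(R_1,R_2)$, because $2(1-t)\le1$. So $R$ is a maximizer, $Q$ attains (5), and
$$e^{sC_t(P_{a,J})}=\sum Q^sR^{1-s}.\tag{10}$$

We have $Q-R=\rho\,\omega\,xy$ with $\omega=1/(4\cosh^2g)$. For $u$ between $0$ and $\rho$, adding the four fractions gives
$$\Phi(u):=\sum_{x,y}\frac{\omega^2}{R(x,y)+u\,\omega\,xy}=\frac{1+u}{(1-u)\,[(1+u)^2+4u\sinh^2g]}.\tag{11}$$
When $g\ne0$, it follows that $\Phi(u)<1/(1-u^2)$ for $u>0$, and $\Phi(u)>1/(1-u^2)$ for $u<0$.

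**Lemma 1.** *There are $t_*\in(\frac12,1)$, a law $Q_*$, and a product law $R_*=P_{g,0}$ with $0\le g\le B$, such that*
$$D(Q_*\|P_*)=\alpha,\qquad D(Q_*\|R_*)=2\alpha,\qquad C_{t_*}(P_*)=(2-t_*)\alpha.$$

**Proof** Take $Q$ and $R$ as above for $P_*$. Since $0\le\xi(c)\le t\lambda$, we have $B-\lambda\le g\le B$. The functions $D_t=D(Q\|P_*)$ and $I_t=D(Q\|R)$ are continuous on $[\frac12,1]$, and $D_1=0<I_1$.

At $t=\frac12$ we have $c\ge B-\lambda\ge\lambda$, so $\rho\le\sinh\lambda/(2+2\sinh^2\lambda)\le\frac14$. By (10), $D_{1/2}+I_{1/2}=\log(1+\rho^2)$. Taylor's formula along the segment from $R$ to $Q$ gives
$$I_{1/2}=\rho^2\int_0^1(1-u)\Phi(u\rho)\,du\le\frac{\rho^2}{2(1-\rho^2)}<\frac23\cdot\frac{\rho^2}{1+\rho^2}\le\frac23\log(1+\rho^2).$$
Thus $I_{1/2}<2D_{1/2}$, and some $t_*\in(\frac12,1)$ has $I_{t_*}=2D_{t_*}$. Inserting the corresponding $Q$ in (5) shows that $C_t(P_*)\le(2-t)D_{t_*}$ for every $t$, with equality at $t_*$. Therefore $D_{t_*}=\alpha$. $\square$

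### B. The constant for various values of $\lambda$ and $B$

**Lemma 2.** *Let $\eta=(e^{2\lambda}-1)^2e^{-4B}$. Then*
$$\eta/48\le\alpha\le\min\{1,\ 0.35\,e^{2\lambda}\}\,\eta,$$
*and (3) and (4) hold.*

**Proof** By Example 1, $\Gamma(P_*)\ge\eta/16$. The lower bound follows from (2) and (6).

For the upper bound take $R=P_{B,0}$, and put $f(u)=\log(1+2\sqrt\mu+\mu e^u)$. Since $f''(u)\le\mu e^u$,
$$C_t(P_*)\le tf(4\lambda)+(1-t)f(0)-f(4t\lambda)\le\mu\varphi_t.$$
The function $\varphi_t$ is concave and nonnegative on $[0,1]$, so $\varphi_t\le2\varphi_{1/2}=(e^{2\lambda}-1)^2$. Also
$$\varphi_t\le8t(1-t)\lambda^2e^{4\lambda}\le2t(1-t)e^{2\lambda}(e^{2\lambda}-1)^2,$$
and $\max_t t(1-t)/(2-t)=3-2\sqrt2<0.175$, attained at $t=2-\sqrt2$.

For (3), take $g\in[B-\lambda,B]$. Taylor expansion gives, uniformly in $t$ and $g$,
$$-\log\sum P_*^tP_{g,0}^{1-t}=\tfrac12t(1-t)\operatorname{Var}_{P_{B,0}}\big(\lambda xy+(B-\lambda-g)(x+y)\big)+O(\lambda^3).$$
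The least variance is $\lambda^2/\cosh^4B$, attained at $g=B-\lambda+\lambda\tanh B$. This proves (3).

For (4), the optimal field is $g=B-\lambda+s\xi(c)=B-O(\sqrt\mu)$. So $|P_*-R|=O(\mu)$ at each configuration. In
$$1-e^{-C_t(P_*)}=\sum\big[tP_*+(1-t)R-P_*^tR^{1-t}\big],$$
the configuration $--$ contributes $\mu\varphi_t+o(\mu)$ and the others contribute $O(\mu^{3/2})$, uniformly in $t$. $\square$

## V. TECHNIQUES

The two subsections prepare for Theorems 1 and 2 in turn.

### A. Achievable number of samples

Let $\hat P$ be the empirical law of the samples. From now on $H$ and $I$ denote entropy and mutual information under $\hat P$, with vertex sets standing for their spins. We write $\partial Z$ for the set of neighbors of $Z$ outside $Z$.

Put $\gamma=L/n$ and $m=(d+1)(2d+1)$. Call $\theta$ *typical* if every nonempty set $T$ of at most $m$ vertices satisfies
$$D(\hat P_T\|\mathbb P_{\theta,T})<k(T)\,\gamma.$$
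Here the subscript $T$ denotes a marginal, and $k(T)$ is the number of components that the graph of $\theta$ induces on $T$.

**Lemma 3.** *For a suitable $K=K(d)$, the true model is typical with probability at least $1-\delta$.*

**Proof** A connected set of at most $m$ vertices is the range of a lazy walk with $2m$ steps. Hence at most $(pK_0)^k$ of the sets $T$ have $k(T)=k$, where $K_0=(d+1)^{2m}$. By the method of types [4, Ch. 11], each violates the condition with probability at most $(n+1)^{2^m}e^{-kL}$. With $K=2^m+\log_2(2K_0)$, the total is at most $\sum_{k\ge1}(\delta/2)^k\le\delta$. $\square$

Write $D(S|W)$ for the divergence between the conditional laws of $X_S$ given $X_W$ under $\hat P$ and $\mathbb P_\theta$, averaged under $\hat P$. By the chain rule, it is at most $D(\hat P_T\|\mathbb P_{\theta,T})$ whenever $T\supseteq S\cup W$.

The next inequality compares a neighborhood with a competitor. It lets us condition on the neighbors of the omitted vertices, which the decoder does not know, at no further cost.

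**Lemma 4.** *Let $\theta$ be typical and let $N$ be the neighborhood of $v$ in its graph $G$. Let $N'\not\ni v$ have at most $d$ elements, and let $r'$ be the number of components of $G$ on $N'\setminus N$. For $A\subseteq N\setminus N'$ and $Z=A\cup\{v\}$,*
$$H(v|N')-H(v|N)>I(v;A\,|\,\partial Z)-(1+r')\gamma.$$

**Proof** Let $W=\partial Z$, so that $A\cup W=N\cup W$. The set $Z\cup W\cup N'$ has at most $m$ vertices and at most $1+r'$ components. Typicality, the Markov property and the chain rule give
$$\begin{aligned}(1+r')\gamma>D(Z|W\cup N')&=I(Z;N'|W)+D(Z|W)\\&\ge I(v;N'|W)+D(v|A\cup W)\\&\ge I(v;N'|W)+I(v;W|N).\end{aligned}$$
On the other hand,
$$H(v|N')\ge H(v|W)-I(v;N'|W),$$
$$H(v|N)=H(v|W)-I(v;A|W)+I(v;W|N).$$
Subtracting proves the lemma. $\square$

### B. Necessary number of samples

We obtain strong converses by showing that the true graph is rarely the most probable one.

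**Lemma 5.** *Let the models $\mathbb P_M$ have distinct graphs and be indexed by the matchings $M$ on $q$ points. For $e\in M$ put*
$$\ell_e=\sum_{i=1}^n\log\frac{\mathbb P_M(X^i)}{\mathbb P_{M-e}(X^i)}.$$
*Suppose that $\mathbb P_M(\min_{e\in M}\ell_e<\log q)\to1$ as $q\to\infty$, uniformly over $|M|\ge q/10$. Then the error of every decoder on this family tends to $1$.*

**Proof** Give $M$ prior mass proportional to $q^{-|M|}$. The total masses of sizes $j+1$ and $j$ have ratio $\binom{q-2j}2/((j+1)q)$, which is at least $2$ for $j\le q/8$ and large $q$. So $|M|\ge q/10$ with probability tending to $1$. If $\ell_e<\log q$, then $M-e$ has larger posterior mass than $M$. Hence the maximum a posteriori decoder, which minimizes the average error, fails with probability tending to $1$. $\square$

## VI. DIVERGENCE BETWEEN MODELS

Let $\mathcal P$ be the set of laws proportional to $e^{Jxy+ax+by}$ with $|J|\ge\lambda$ and $|a|,|b|\le B-|J|$. Among them, the law $P_*$ of Example 1 is the closest to independence.

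**Theorem 3.** *For every $P\in\mathcal P$ and $\frac12\le t<1$, we have $C_t(P)\ge C_t(P_*)$.*

**Proof** By continuity we may take $1<s<2$, and by flipping a spin we may take $J>0$. Put $a_0=B-J$.

*The fields are extreme.* Optimizing the first factor of $R$ by Hölder's inequality gives
$$e^{-sC_t(P)}=\max_{R_2}\sum_xP(x)\Big(\sum_yP(y|x)^tR_2(y)^{1-t}\Big)^s.$$
Changing $a$ moves the marginal $P(x)$ monotonically and leaves $P(y|x)$ fixed. The right side is convex in that marginal, so it is largest at $a=\pm a_0$. The same argument applies to $b$. Up to spin flips, the minimum of $C_t$ for fixed $J$ is therefore attained at $P_{a_0,J}$ or $P_{a_0,-J}$.

*The fields agree with the edge.* If $a_0=0$, these two laws are equivalent. Otherwise let $c>0$ solve (9) for $(a_0,-J)$. Thus $a_0=c+(s-1)\xi$, where $\xi=\operatorname{artanh}(\tanh(tJ)\tanh c)\in(0,c)$. Put $a_1=c-(s-1)\xi\in(0,a_0)$.

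The optimal laws $Q$ for $P_{a_1,J}$ and $P_{a_0,-J}$ are $P_{c,tJ}$ and $P_{c,-tJ}$. Their correlation coefficients are opposite, and both have $g\neq0$. For $1<s<2$ and $l>0$ we have the standard representation
$$l^s-1-s(l-1)=\frac{\sin\pi(s-1)}\pi\int_0^\infty\frac{(l-1)^2\,u^s}{(l+u)(1+u)^2}\,du.$$
Taking $l=Q/R$ and averaging under $R$ yields
$$\sum Q^sR^{1-s}=1+\frac{\sin\pi(s-1)}\pi\,\rho^2\int_0^\infty\Phi\Big(\frac\rho{1+u}\Big)\frac{u^s\,du}{(1+u)^3}.$$
By the inequalities following (11), this is strictly smaller for the law with $\rho>0$. So (10) gives $C_t(P_{a_1,J})<C_t(P_{a_0,-J})$. Since $P_{a_1,J}$ is admissible, $P_{a_0,-J}$ is not a minimizer, and $P_{a_0,J}$ is.

*The edge is weakest.* We have $P=P_{B-J,J}\propto(1,\sqrt\mu,\sqrt\mu,\mu e^{4J})$. With $R$ held at its optimum,
$$\frac{\partial}{\partial J}\Big(-\log\sum P^tR^{1-t}\Big)=4t\,\big(P(--)-Q(--)\big).$$
Now $P/Q\propto(Q/R)^{s-1}$. The ratio $Q/R=1+\rho\,\omega\,xy/R$ is nonconstant and is maximal at $--$, because $\rho>0$ and $g\ge0$. The derivative is therefore positive, so the minimum over $J\in[\lambda,B]$ can only occur at $J=\lambda$. $\square$

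We now pass to empirical information. For the rest of this section assume $\gamma<\alpha$, and put
$$\tau=\frac{(2-t_*)\alpha-t_*\gamma}{1-t_*}>2\gamma.$$

**Lemma 6.** *Let $\theta\in\mathcal F_{d,p}$ be typical, and let $N$ be the neighborhood of $v$.*

*(i) If $N'\subsetneq N$, then $H(v|N')-H(v|N)\ge\tau$.*

*(ii) If $A\subseteq N$ and $Z=A\cup\{v\}$ contains no frustrated triangle through $v$, then $I(v;A\,|\,\partial Z)\ge|A|\,\tau$.*

**Proof** Let $w\in N$, and let $W$ avoid $v$ and $w$. Suppose that $W\cup\{v,w\}$ lies in a connected set of size at most $m$. Suppose also that every conditional law of $(X_v,X_w)$ given $X_W$ has $|J|\ge\lambda$.

These laws belong to $\mathcal P$. Indeed, by (1) and averaging, a spin conditioned on any other spins has field in $[-B,B]$, so $|a\pm J|,|b\pm J|\le B$. Apply (5) and Theorem 3 for each value of $X_W$, and average under $\hat P$:
$$t_*D(\{v,w\}|W)+(1-t_*)I(v;w|W)\ge(2-t_*)\alpha.$$
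The divergence is less than $\gamma$, so $I(v;w|W)\ge\tau$.

For (i), choose $w\in N\setminus N'$ and $W=N\setminus\{w\}$. Then $J=\theta_{vw}$ and $H(v|N')-H(v|N)\ge I(v;w|W)$.

For (ii), list $A$ as $w_1,w_2,\dots$ and put $W_i=\partial Z\cup\{w_1,\dots,w_{i-1}\}$. Flip spins in $A$ to make all edges from $v$ to $A$ positive. By hypothesis, every edge within $Z$ is then positive.

Given $X_{W_i}$, the law of $(X_v,X_{w_i})$ is proportional to $e^{\theta_{vw_i}xy}\nu(x,y)$, where $\nu$ is a two-spin marginal of a ferromagnet with fields. By the FKG inequality [6], spins of such a model have nonnegative covariance. This means $\nu(++)\nu(--)\ge\nu(+-)\nu(-+)$, so $J\ge\lambda$. Finally, $I(v;A|\partial Z)=\sum_iI(v;w_i|W_i)$. $\square$

In a frustrated triangle, summing out one spin can cancel the edge between the other two. However, frustration also weakens the fields on that edge, which makes it easier to see.

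**Lemma 7.** *There is $c_0=c_0(d)$ for which the following holds when $c^*\ge c_0$. Let $\theta,\theta'\in\mathcal F_{d,p}$ be typical, with graphs $G,G'$. Let $A$ consist of $r\ge2$ neighbors of $v$ in $G$, and suppose that $Z=A\cup\{v\}$ spans no edge of $G'$. Then, with $\partial Z$ taken in $G$,*
$$I(v;A\,|\,\partial Z)\ge(r+2)\gamma.$$

**Proof** By Lemma 6(ii), we may assume that $Z$ contains a frustrated triangle $vw_1w_2$. Let $P_y$ be the law of $(X_v,X_A)$ under $\theta$ given $X_{\partial Z}=y$. By (5), (6) and $D(Z|\partial Z)<\gamma$, it suffices to prove
$$\mathbb E_{\hat P}\,\Gamma(P_y)\ge(r+3)\alpha.\tag{12}$$

For $w\in A$ and a value $z$ of $X_{A\setminus\{w\}}$, let $P_y^{w,z}$ be the conditional law of $(X_v,X_w)$. The two extensions of $z$ contribute the term $P_y(z)^2\,\Gamma(P_y^{w,z})$ to (7). After a flip making $J>0$, the parameters of $P_y^{w,z}$ satisfy $J\ge\lambda$ and $|a\pm b|\le2B-2J$. For $w\in\{w_1,w_2\}$, the third vertex of the triangle enters $a$ and $b$ with opposite signs, so
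$$|a+b|\le2B-2J-2\lambda.\tag{13}$$

*Large $\lambda$.* Take $w=w_1$ and a most likely $z$. The denominator in (8) is at most $2e^{2B-J-2\lambda}$. Hence $\Gamma(P_y)\ge4^{-d-2}e^{4\lambda}\eta$. Since $\eta\ge\alpha$, (12) holds once $\lambda$ exceeds a constant depending on $d$.

If the lemma is false, there is therefore a sequence of instances violating (12), with $\lambda$ bounded and $\alpha\to0$. Passing to a subsequence and using Lemma 2, either $B\to\infty$, or $B$ is bounded and $\lambda\to0$. Implied constants below depend only on $d$.

*The edges within $Z$ are of order $\lambda$.* Let $Y$ be the union of the boundaries of $Z$ in $G$ and $G'$. Then $|Z\cup Y|\le m$, so $D(Z|Y)<m\alpha$ for both models. Under $\theta'$, the spins of $Z$ are independent given $X_Y$.

Any three laws satisfy $\|\sqrt P-\sqrt{P'}\|_2^2\le D(Q\|P)+D(Q\|P')$. By Markov's inequality, the following therefore holds with $\hat P$-probability at least $1-1/(2d+8)$: the vector $\sqrt{P_y}$ is within squared distance $O(\alpha)$ of the square root of a law with independent spins. Call such $y$ *good*.

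Fix a good $y$ and any edge of $G$ within $Z$. Condition the other spins of $Z$ on their most likely value. The resulting $2\times2$ block of $\sqrt{P_y}$ has squared norm at least $2^{-d}$ and lies within squared distance $O(\alpha)$ of a matrix of rank one. By (6), the conditional law of the edge has $\Gamma=O(\alpha)=O(\lambda^2e^{-4B})$. By (8), its parameters satisfy
$$(e^{2|J|}-1)e^{-2B}\le(1-e^{-2|J|})e^{-|a|-|b|}\le4\sqrt\Gamma=O(\lambda e^{-2B}).$$
Thus $|J|=O(\lambda)$. Since $|J|\ge\lambda$, we also get $|a|,|b|\ge B-O(1)$.

*The case $B\to\infty$.* Every vertex of $Z$ lies on an edge within $Z$. So for good $y$, the external fields of $P_y$ diverge while its edge parameters stay bounded. Hence one configuration has probability $1-o(1)$. Keep the $r$ terms of (7) that compare its restriction to $A$ with the single-spin flips of that restriction.

In each term, the denominator of (8) is $(\frac12+o(1))\max\{e^{J+|a+b|},e^{-J+|a-b|}\}$. The maximum is at most $e^{2B-J}$. By (13), it is at most $e^{2B-J-2\lambda}$ for $w_1$ and $w_2$. With Lemma 2,
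$$\Gamma(P_y)\ge(1-o(1))(r-2+2e^{4\lambda})\,\eta\ge(1-o(1))(r+3.7)\,\alpha.$$

*The case of bounded $B$ and $\lambda\to0$.* For good $y$, the spins of $A$ have variances at least $1/\cosh^2B$ and covariances $o(1)$. By (7) and (3),
$$\Gamma(P_y)\ge\frac{\operatorname{Var}h(X_A)}{4\cosh^2B}\ge(1-o(1))\frac{r\lambda^2}{4\cosh^4B}\ge(1-o(1))\,2.9\,r\,\alpha,$$
and $2.9r\ge r+3.7$.

In both cases (12) eventually holds, because $(1-\frac1{2d+8})(r+3.7)\ge r+3.2$. This is a contradiction. $\square$

## VII. PROOF OF THEOREM 1

By Lemma 3, we may assume that the true model $\theta$ is typical. In all three parts $\gamma<\alpha$.

**Part (a).** Fix $v$, and consider the sets of at most $d$ other vertices. Say that $N$ *beats* $N'$ if
$$H(v|N)+\kappa\gamma|N|<H(v|N')+\kappa\gamma|N'|,$$
where $\kappa=2$ if $|N\triangle N'|=1$ and $\kappa=\frac32$ otherwise. At most one set beats all the others, and the decoder returns it as the neighborhood of $v$. Comparing all pairs at all vertices takes time $O_d(np^{2d+1})$.

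Let $N$ be the true neighborhood and let $N'\ne N$. Put $k=|N\setminus N'|$ and $k'=|N'\setminus N|$. Lemmas 4 and 6(ii), with $A=N\setminus N'$, give
$$H(v|N')-H(v|N)>(2k-k'-1)\gamma.$$

- If $k+k'\ge2$, the right side is at least $\frac32(k-k')\gamma$.
- If $(k,k')=(0,1)$, the right side is $-2\gamma$.
- If $(k,k')=(1,0)$, the left side exceeds $2\gamma$ by Lemma 6(i).

So $N$ beats every $N'$.

**Parts (b) and (c).** The decoder returns the graph of any typical model in $\mathcal F_{d,p}$. We show that two typical models $\theta,\theta'$ have the same graph. Suppose instead that some $v$ has distinct neighborhoods $N$ in $G$ and $N'$ in $G'$. By symmetry, assume $N\setminus N'\neq\emptyset$.

Put $\Lambda=H(v|N')-H(v|N)$. Let $r\ge1$ be the number of components of $G'$ on $N\setminus N'$, and let $r'$ be the number of components of $G$ on $N'\setminus N$.

For (b), let $A$ contain one vertex from each of the $r$ components. Then $Z=A\cup\{v\}$ spans no edge of $G'$. By Lemmas 6(ii) and 7, $I(v;A|\partial Z)\ge(r+1)\gamma$, and $I(v;A|\partial Z)\ge(r+2)\gamma$ if $r\ge2$.

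Suppose $r'\ge1$. Lemma 4 gives $\Lambda>(r-r')\gamma$. Exchanging the two models gives $-\Lambda>(r'-r)\gamma$, a contradiction.

Suppose $r'=0$, so that $N'\subsetneq N$. Lemma 4 for $\theta'$, with the empty set in place of $A$, gives $\Lambda<(1+r)\gamma$. But $\Lambda>(1+r)\gamma$, by Lemma 6(i) if $r=1$ and by Lemma 4 for $\theta$ if $r\ge2$. This proves (b).

For (c), we have $\alpha>(d+2)\gamma/3$. Since
$$(2-t_*)(d+2)-3\big[t_*+(1-t_*)(d+1)\big]=(d-1)(2t_*-1)\ge0,$$
it follows that $\tau>(d+1)\gamma$. If $r'\ge1$, apply Lemmas 4 and 6(ii) to each model with a one-element set $A$. They give both $\Lambda>0$ and $-\Lambda>0$. If $r'=0$, then $\tau\le\Lambda<(1+r)\gamma\le(d+1)\gamma$ as above. Both cases are impossible. $\square$

## VIII. PROOF OF THEOREM 2

A decoder may discard samples, so take $n=\lfloor(1-\epsilon)c^*\log p\rfloor$. We use the following fact [4, Ch. 11]. If $P$ is a positive law on a finite set and the $n$-types $Q_n$ converge to $Q$, then $n$ samples from $P$ have type $Q_n$ with probability $e^{-nD(Q\|P)+o(n)}$.

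**Part (a).** For a matching $M$ on $V$, let the matched pairs have law $P_*$ and let the other spins have the field $g$ of Lemma 1, all independently. These models lie in $\mathcal U_{d,p}$.

Choose types $Q_n\to Q_*$. The edges of $M$ have type $Q_n$ independently, each with probability $e^{-n\alpha+o(n)}=p^{-1+\epsilon+o(1)}$. If $|M|\ge p/10$, some edge $e$ has this type with probability tending to $1$. For that edge,
$$\ell_e=n\big[D(Q_n\|R_*)-D(Q_n\|P_*)\big]=n\alpha+o(n)<\log p.$$
Lemma 5 completes the proof.

**Part (b).** We let an ordered ferromagnet supply the fields. Fix an integer $j\ge2$, to be chosen from $\lambda$ and $\epsilon$. Below, $o(\cdot)$ refers to $B\to\infty$ with $\lambda$ and $j$ fixed, uniformly in the matching and for all sufficiently large $p$.

*The models.* Leaving one vertex isolated if necessary, take $p$ odd. By Friedman's theorem [7], for all large $p$ there is a $500$-regular graph $G_0$ with second eigenvalue at most $2\sqrt{499}+1<50$. In it, at least $450|S|(1-|S|/p)$ edges leave any set $S$. Give each edge the weight $B_0/500$, where $B_0=B-2j\lambda$.

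From an independent set of $G_0$, form $q=\Theta(p)$ disjoint groups of $j+1$ vertices, each with a designated root. Make each group a clique with weights $2\lambda$. Given a matching $M$ of the roots, make three changes for each $e=vw\in M$:

- add the edge $vw$ with weight $\lambda$;
- subtract $\lambda/j$ from each clique edge at $v$ or $w$;
- add $\lambda/(j(j-1))$ to the other edges of the two cliques.

The changes sum to zero at each vertex, so every group vertex has total weight exactly $B$. For large $B$ and $d\ge j+501$, the resulting models $\mathbb P_M$ are ferromagnets in $\mathcal G_{d,p}$.

Fix $e=vw\in M$, and let $U$ be the union of its two groups. Let $\Delta_f$ be the change made to an edge $f\subseteq U$, and put $\Delta(x)=\sum_f\Delta_f\prod_{i\in f}x_i$. Then $|\Delta|\le4\lambda$ and
$$\ell_e=\sum_i\Delta(X^i)+n\log\mathbb E_Me^{-\Delta}.\tag{14}$$
For either sign $\sigma$, let $S$ be the set of vertices of $U$ with spin $-\sigma$. Because the changes sum to zero at each vertex,
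$$\Delta=4\sum_{f\subseteq S}\Delta_f.\tag{15}$$

*A Peierls bound.* Let $F$ be the set of vertices carrying the minority spin. Its law is proportional to $e^{-2\operatorname{cut}(F)}$, where $\operatorname{cut}$ is the total weight leaving a set. Deleting $F'$ from $F$ shows that a given set $F'$ is a union of components of $F$ with probability at most $e^{-2\operatorname{cut}(F')}$.

If $|F'|=l<p/2$, then $2\operatorname{cut}(F')\ge1.8B_0\,l(1-l/p)$. This is at least $0.9B_0l$, and it is at least $5B_0$ when $l\ge3$ and $p$ is large. The number of sets of size $l$ whose components all meet a given set of at most three vertices is $e^{O_j(l)}$. Summing over $l$, a given vertex lies in $F$ with probability $o(1)$. Three given vertices all lie in $F$ with probability $O(e^{-5B})=o(\mu)$.

Call a sample *ordered* for $e$ if all spins in $\partial U$ have a common value $\sigma$. This has probability $1-o(1)$. By (15), an unordered sample with $\Delta\ne0$ has at least two minority vertices in $U$ and one in $\partial U$. Hence
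$$\mathbb E_M\big[|\Delta|\,;\ \text{unordered}\big]=o(\mu).\tag{16}$$

*The ordered samples.* Given the spins outside $U$ in an ordered sample, $S$ has the fixed law $P^\circ(S)\propto e^{-2\operatorname{cut}(S)}$. This law gives mass $(1+o(1))\mu e^{4\lambda}$ to $\{v,w\}$. It gives mass at most $\mu e^{12\lambda}$ to any other pair, and total mass $o(\mu)$ to larger sets.

Let $\zeta=\max_{1/2\le t\le1}\varphi_t/(2-t)$. By (4), $\alpha=(\zeta+o(1))\mu$. The maximizer $t$ is interior, since $\varphi_1=0$ and $\varphi'_{1/2}=2e^{2\lambda}(\sinh2\lambda-2\lambda)>0$. So $\varphi'_t=-\zeta$ and $\varphi_t=(2-t)\zeta$. With $\nu=e^{4t\lambda}$, these equations give
$$4\lambda\nu-e^{4\lambda}+1=\zeta,\qquad\nu\log(\nu e^{-4\lambda})-\nu+e^{4\lambda}=\zeta.$$

Let $Q^\circ$ give mass $\nu\mu$ to $\{v,w\}$ and be proportional to $P^\circ$ elsewhere. The second identity gives $D(Q^\circ\|P^\circ)=(\zeta+o(1))\mu$. The first, with (15), (16) and $\log u\le u-1$, gives
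$$\begin{aligned}\mathbb E_{Q^\circ}\Delta+\log\mathbb E_Me^{-\Delta}&\le\zeta\mu+\sum_{f\ne e}P^\circ(f)\big(4\Delta_f+e^{-4\Delta_f}-1\big)+o(\mu)\\&\le\big(\zeta+O_\lambda(1/j)+o(1)\big)\mu,\end{aligned}\tag{17}$$
because $\sum_{f\ne e}\Delta_f^2\le3\lambda^2/j$.

*Conclusion.* Condition on the spins outside all groups, in all $n$ samples. The spins of the sets $U$ are then independent across edges of $M$ and across samples.

Call $e$ *regular* if a fraction $1-o(1)$ of the samples are ordered for it, and the conditional mean of $\sum|\Delta(X^i)|$ over its unordered samples is $o(n\mu)$. By (16) and Hoeffding's inequality, these error terms can be chosen so that each $e$ is regular with probability tending to $1$ as $p\to\infty$. By Markov's inequality, at least half of the edges of $M$ are then regular with probability tending to $1$.

Let $e$ be regular. With conditional probability at least $\frac12$, its unordered samples contribute $o(n\mu)$ to (14). Independently, its ordered samples have a type nearest to $Q^\circ$ with probability at least $e^{-n\mu(\zeta+o(1))}$. When both events occur, (17) and $\mathbb E_{Q^\circ}|\Delta|=O(\mu)$ give
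$$\ell_e\le n\mu\big(\zeta+O_\lambda(1/j)+o(1)\big).$$

Since $n\mu\zeta=(1-\epsilon+o(1))\log p$, we can choose $j$ and then $B_1$ so that the following holds for $B\ge B_1$ and large $p$. Each regular edge has $\ell_e\le(1-\epsilon/2)\log p<\log q$ with conditional probability at least $p^{-1+\epsilon/2}$. When $|M|\ge q/10$ there are $\Omega(p)$ such independent trials, so Lemma 5 applies. $\square$
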